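\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\AsV}{\mathrm{AsV}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\ii}{\mathrm{i}}

\title{On the Power and Bandwidth Needed to Preserve Fisher Information over a Gaussian Multiple-Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A location parameter in a bounded interval is observed by $L$ sensors in iid noise with a positive density and finite Fisher information. The sensors share a fixed number $k\ge2$ of real uses of a Gaussian multiple-access channel at peak signal-to-noise ratio $\rho$ per sensor, without feedback or common randomness. It is shown that, whatever the encoders, the channel output asymptotically carries no more Fisher information than $r$ sample averages, where $r$ depends only on $k$ and the growth of $\rho$. A scheme that superimposes lattice and analog signals matches this bound. For $\rho=L^\gamma$ this determines all achievable asymptotic variances, up to null sets of parameter values, with $r=k$ if $-1<\gamma<0$, and $r=\lfloor k(2+\gamma)\rfloor$ if $\gamma>0$ and $k\gamma$ is not an integer. For arbitrary power sequences, a necessary and sufficient condition for attaining the centralized Cram\'er-Rao bound almost everywhere is found. Polynomial power suffices exactly for exponential families. At constant power, the best relative efficiency tends to that of $k$ averages as $\rho\to0$, and to that of $2k$ averages as $\rho\to\infty$.
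\end{abstract}

\begin{IEEEkeywords}
Fisher information, asymptotic efficiency, distributed estimation, multiple-access channel, entropy of sums, characteristic function
\end{IEEEkeywords}

\section{Introduction}

We determine how much information about a location parameter must be lost when sensors report over a Gaussian multiple-access channel of fixed bandwidth. Tepedelenlio\u{g}lu, Banavar and Spanias \cite{TBS} studied this loss for linear phase modulation, which delivers the empirical characteristic function at one frequency. They found that the loss can be made to vanish only for Gaussian sensing noise, and that it does not depend on the channel noise. Here the encoders are arbitrary, subject to a peak power constraint. They may be discontinuous, privately randomized, different at each sensor, and dependent on the number of sensors.

Earlier exact results concern particular schemes or particular distributions. Bounded monotone encoders are analyzed in \cite{DT}, and uncoded transmission is optimal in a Gaussian network \cite{Gastpar}. Type-based and likelihood-based access \cite{MT,MMTW} are efficient, but need unbounded bandwidth for general continuous observations. The closest converse for arbitrary encoders is that of Lee, Barnes and \"Ozg\"ur \cite{LBO,BO}, which assumes a sub-Gaussian score. For a scalar parameter, $L$ sensors, $k$ channel uses and signal-to-noise ratio $\rho$, its bound on the Fisher information is at least $k\log(1+L\rho/k)$ times the centralized value. It therefore detects no loss when $L\rho$ is large. The rigidity results of \cite{Raz} concern exact computation with continuous encoders.

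Theorem \ref{thm:ineq} reduces every sequence of encoders to finitely many sample averages and counts them. For $k\ge2$, Theorem \ref{thm:region} shows that the count is exact whenever the power lies strictly between two consecutive thresholds in order of growth. Theorem \ref{thm:eff} gives the condition for zero loss for every power sequence, including the thresholds. Theorems \ref{thm:fixed} and \ref{thm:cm} treat constant power, the setting of \cite{TBS}. There the channel noise can affect the optimal efficiency, because a high signal-to-noise ratio doubles the number of averages that the channel delivers.

\section{The Inequality}

Let $x_l=\theta+\eta_l$, $l=1,\dots,L$, with $\theta\in\Theta=[0,\theta_R]$ and $0<\theta_R<\infty$. Throughout, the $\eta_l$ are iid with a known, positive, locally absolutely continuous density $p$, and $I(\eta):=\int (p')^2/p<\infty$. Write $P_\theta$ for the law of $x_l$, and $s_\theta(x):=-p'(x-\theta)/p(x-\theta)$ for the score. The fusion center receives
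\begin{equation}
y=\sum_{l=1}^L f_l+\nu\in\R^k,\qquad f_l=f_{l,L}(x_l,U_l),\qquad |f_l|^2\le\rho .
\label{eq:channel}
\end{equation}
The encoders $f_{l,L}$ are measurable. The private random variables $U_l$ and the channel noise $\nu\sim\mathcal N(0,\mathbf I_k)$ are independent of each other and of the data. The number $k$ is fixed, while $\rho$ may depend on $L$. One complex symbol corresponds to $k=2$.

The Fisher information in $y$ per sensor is
\[
J_L(\theta):=E_\theta[g_\theta(y)^2],\qquad g_\theta(y):=E_\theta[T_\theta\mid y],\qquad T_\theta:=L^{-1/2}\sum_l s_\theta(x_l).
\]
For fixed $\theta$, the variables $T_\theta^2$ are uniformly integrable, by the central limit theorem and the identity $E_\theta T_\theta^2=I(\eta)$. By Jensen's inequality, so are the $g_\theta(y)^2$.

Spans, dimensions and linear independence of functions of $x$ are always taken modulo constants and null sets. For a finite-dimensional space $V$ of measurable functions, define
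\begin{equation}
I_V(\theta):=I(\eta)-\min_{v\in V,\,c\in\R}E_\theta\big[(s_\theta-v-c)^2\big].
\label{eq:IV}
\end{equation}
If $V$ has a bounded basis $\bv$, with mean $\bm(\theta)$ and covariance $\Sigma(\theta)$, then $I_V=\dot\bm^T\Sigma^{-1}\dot\bm$. This is the inverse asymptotic variance of the optimally weighted moment estimator based on $L^{-1}\sum_l\bv(x_l)$. The power thresholds are
\begin{equation}
\tau_r:=\begin{cases}L^{-1},&1\le r\le k,\\ 1,&k<r\le 2k,\\ L^{r/k-2},&r>2k.\end{cases}
\end{equation}

\begin{thm}\label{thm:ineq}
Let $k\ge1$ and $r\ge0$, and suppose that $\rho/\tau_{r+1}\to0$ along a sequence of values of $L$. For any encoders there are a subsequence and a space $V$ with $\dim V\le r$ such that, along the subsequence,
\begin{equation}
\limsup_L J_L(\theta)\le I_V(\theta)\qquad\text{for every }\theta\in\Theta .
\end{equation}
\end{thm}

The content of the theorem is that one space serves all $\theta$. The proof identifies the statistics that survive in $y$ and shows that each forces $\frac12\log L$ nats of entropy growth. The same price appears for approximate sufficient statistics \cite{HT}, and a similar link between concentration and rank underlies inverse Littlewood-Offord theory \cite{NV}. The use of the Hoeffding decomposition \cite{ES} to study information in sums follows \cite{DKS,MB}.

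We first fix notation. Define a probability law $\mu$ and a constant $c_0\in(0,1]$ by $c_0\mu(dx)=\min_{\theta\in\Theta}p(x-\theta)\,dx$. Then $\mu$ has a positive density and $c_0\mu\le P_\theta$. Split the channel noise as $\nu=\sum_l\nu_l$ with iid $\nu_l\sim\mathcal N(0,\mathbf I_k/L)$. Put $\xi_l=(x_l,U_l,\nu_l)$ and $w_l=f_l+\nu_l$, so that $y=\sum_lw_l$. We also write $P_\theta$ and $\mu$ for the corresponding laws of $\xi_l$. Let
\[
u_{l,\theta}(\xi_l):=\sqrt L\,E_\theta[g_\theta(y)\mid\xi_l],\qquad
\bar u_\theta(x):=\frac1L\sum_lE[u_{l,\theta}\mid x_l=x].
\]
The inequalities of Jensen and Bessel give
\begin{equation}
E_\theta\bar u_\theta^2\le\frac1L\sum_lE_\theta u_{l,\theta}^2\le J_L(\theta)=E_\theta[\bar u_\theta s_\theta]\le I(\eta).
\label{eq:bessel}
\end{equation}

Call $v$ \emph{retained} along a sequence of values of $L$ if, for some $\theta$, $\bar u_\theta\to v$ weakly in $L^2(P_\theta)$ along it. Suppose that linearly independent functions $v_1,\dots,v_n$ are retained along one sequence, at $\theta_1,\dots,\theta_n$. By independence there is a bounded $\psi:\R\to\R^n$ with $E_\mu\psi=0$ and $E_\mu[v_i\psi_j]=\delta_{ij}$. Put $u_l=(u_{l,\theta_i})_{i\le n}$. Since $d\mu/dP_{\theta_i}\le1/c_0$,
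\begin{equation}
\frac1L\sum_lE_\mu[u_l\psi(x_l)^T]\to\mathbf I_n,\qquad \frac1L\sum_lE_\mu|u_l|^2\le C.
\label{eq:nondeg}
\end{equation}
Here and below, $C$ denotes constants independent of $L$. The next two lemmas bound $n$.

\begin{lem}\label{lem:entropy}
For all large $L$ in the sequence, $L^n\le C(L+L^2\rho)^k$.
\end{lem}

\begin{IEEEproof}
\emph{Step 1: Truncation.} Let $G_l=\{|u_l|\le M\}$ and $\mathcal A=\{l:\mu(G_l)\ge1/2\}$. For $l\in\mathcal A$, put
\[
\mu_l=\mu(\cdot\mid G_l),\qquad a_l=u_l-E_{\mu_l}u_l,\qquad\Sigma_l=E_{\mu_l}[a_la_l^T].
\]
We discard the event $G_l^c$ for $l\in\mathcal A$, and the whole space for $l\notin\mathcal A$. The discarded event has probability at most $2\mu(G_l^c)$, whose average over $l$ is $O(M^{-2})$. By the Cauchy-Schwarz inequality, discarding changes the matrix in (\ref{eq:nondeg}) by $O(1/M)$. Centering also changes it by $O(1/M)$, because $|E_{\mu_l}u_l|\le M$ and $|E_\mu[\psi1_{G_l}]|\le\|\psi\|_\infty\mu(G_l^c)$. Hence
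\[
\frac1L\sum_{l\in\mathcal A}E_\mu[a_l\psi^T1_{G_l}]=\mathbf I_n+O(1/M)+o(1).
\]
Fix $M$ so that the error has norm below $1/2$ for large $L$. Applying Cauchy-Schwarz to the quadratic form of this matrix gives a constant $\kappa>0$ with
\begin{equation}
\sum_{l\in\mathcal A}\Sigma_l\succeq2\kappa L\,\mathbf I_n .
\label{eq:kappa}
\end{equation}
Note also that $\Sigma_l\preceq M^2\mathbf I_n$ and $\mu_l\le2\mu\le(2/c_0)P_\theta$.

\emph{Step 2: A small group of sensors reveals its sum of the $a_l$.} Let $B$ contain each $l\in\mathcal A$ independently with probability $q$. Given $B$, draw $\xi_l\sim\mu_l$ independently for $l\in B$. Write $w_B$, $a_B$ and $\Sigma_B$ for sums over $B$. For fixed $B$, let $D(B)=E|a_B-E[a_B\mid w_B]|^2$. We claim that
\begin{equation}
E\,D(B)\le CLq^2\qquad\text{for }q\le c_0/4 .
\label{eq:mmse}
\end{equation}

Fix $i$, and let $P=P_{\theta_i}$ and $g=g_{\theta_i}(y)$. Draw the remaining $\xi_l$ from $(P-q\mu_l)/(1-q)$ if $l\in\mathcal A\setminus B$, and from $P$ if $l\notin\mathcal A$. Unconditionally, the $\xi_l$ are then independent with law $P$. Let $O_l=\xi_l$ for $l\in B$, and let $O_l$ be an erasure symbol otherwise. For zero-mean $\phi\in L^2(P)$, put $K_l\phi=E[\phi(\xi_l)\mid O_l]$. This is zero for $l\notin\mathcal A$, and otherwise
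\[
\|K_l\phi\|^2=qE_{\mu_l}\phi^2+\frac{q^2}{1-q}(E_{\mu_l}\phi)^2\le\frac{4q}{c_0}\|\phi\|^2 .
\]
In the Hoeffding decomposition $g=\sum_{S\ne\emptyset}g_S$, the term $g_S$ depends on $(\xi_l)_{l\in S}$ and has zero mean in each of these variables. The pairs $(\xi_l,O_l)$ are independent, so conditioning on $O=(O_l)_l$ maps $g_S$ to $(\bigotimes_{l\in S}K_l)g_S$. These images are orthogonal, with squared norms at most $(4q/c_0)^{|S|}\|g_S\|^2$. Summing over $|S|\ge2$ gives
\[
E\Big(\sqrt L\,E[g\mid O]-\sum_lK_lu_{l,\theta_i}\Big)^2\le L(4q/c_0)^2I(\eta).
\]
Given $O$, the law of $y-w_B$ depends only on $B$. Thus $E[g\mid O]$ is a function of $(B,w_B)$. Moreover, $\sum_lK_lu_{l,\theta_i}$ is the $i$th coordinate of $a_B$ plus a function of $B$. Summing over $i$ proves (\ref{eq:mmse}).

\emph{Step 3: Entropy increments.} Let $H(B)$ be the differential entropy of $w_B$ for $B\ne\emptyset$, and set $H(\emptyset)=\frac k2\log(2\pi/L)-\log2$. Under $\mu_l$, the density of $w_l$ is at most $2(L/2\pi)^{k/2}$, and $E|w_l|^2\le2(\rho+k/L)$. So $H$ is finite and nondecreasing under inclusion, and the Gaussian maximum entropy bound gives
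\begin{equation}
H(\mathcal A)-H(\emptyset)\le\frac k2\log(L+L^2\rho)+C.
\label{eq:budget}
\end{equation}

Let $4M^2/(\kappa L)\le q\le c_0/4$. By (\ref{eq:kappa}) and Chebyshev's inequality, $\Sigma_B\succeq\kappa qL\,\mathbf I_n$ except with probability $C/(qL)$. Fix such a $B$, which necessarily has at least two elements. Put
\[
b_l=\Sigma_B^{-1/2}a_l,\qquad Z=\sum_{l\in B}b_l,\qquad t=E[Z\mid w_B].
\]
Then $|b_l|\le\beta:=2M/\sqrt{\kappa qL}\le1$, $\cov(Z)=\mathbf I_n$, and $E|t|^2\ge n-D(B)/(\kappa qL)$. From $e^x\le1+x+\frac12x^2e^{|x|}$ we obtain
\begin{equation}
\Lambda_l(z):=\log Ee^{z\cdot b_l}\le\tfrac12e^{\beta|z|}z^T\cov(b_l)z .
\label{eq:mgf}
\end{equation}
The increment $H(B)-H(B\setminus\{l\})$ is the mutual information between $\xi_l$ and $w_B$. By the Donsker-Varadhan inequality, applied conditionally on $w_B$, it is at least $E[t\cdot b_l-\Lambda_l(t)]$. Therefore
\begin{align*}
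\sum_{l\in B}\big[H(B)-H(B\setminus\{l\})\big]&\ge E|t|^2-\tfrac12E\big[|t|^2e^{\beta|t|}\big]\\
&\ge\tfrac12E|t|^2-\tfrac\beta2E\big[|t|^3e^{|t|}\big].
\end{align*}
By Jensen's inequality, the last expectation is at most $E[|Z|^3e^{|Z|}]$. This is bounded by a constant, since (\ref{eq:mgf}) gives $\log Ee^{z\cdot Z}\le\frac12|z|^2e^{|z|}$ for all $z$.

\emph{Step 4: Integration over group sizes.} The polynomial $\Phi(q)=EH(B)$ satisfies
\[
q\Phi'(q)=E\sum_{l\in B}\big[H(B)-H(B\setminus\{l\})\big],
\]
and every summand is nonnegative. On the range of $q$ in Step 3, we therefore have, by (\ref{eq:mmse}),
\[
q\Phi'(q)\ge\frac n2-Cq-\frac{C}{\sqrt{qL}},
\]
with $C$ independent of $q$. Both error terms have bounded integrals against $dq/q$ over this range. Hence $H(\mathcal A)-H(\emptyset)=\Phi(1)-\Phi(0)\ge\frac n2\log L-C$. Comparison with (\ref{eq:budget}) proves the lemma.
\end{IEEEproof}

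\begin{lem}\label{lem:low}
If $L\rho\to0$, then $n=0$. If $\rho\to0$, then $n\le k$.
\end{lem}

\begin{IEEEproof}
Fix $\theta=\theta_i$ and $\epsilon>0$. For a square-integrable random variable $G$, let
\[
\Pi G(x)=L^{-1/2}\sum_lE_\theta[G-E_\theta G\mid x_l=x].
\]
As in (\ref{eq:bessel}), $\Pi$ is a contraction into $L^2(P_\theta)$. It depends on $G$ only through $E[G\mid x_1,\dots,x_L]$, and $\bar u_\theta=\Pi g_\theta(y)$.

Let $\Gamma=\cov_\theta(y)$, $|z|_\Gamma=|\Gamma^{-1/2}z|$, and $d_l=f_l-E_\theta f_l$. Let $\tilde g(z)=g_\theta(z)$ if $|g_\theta(z)|\le R$ and $|z-E_\theta y|_\Gamma\le R$, and let $\tilde g(z)=0$ otherwise. By uniform integrability, $R$ can be chosen independently of $L$ so that $\|g_\theta(y)-\tilde g(y)\|_2\le\epsilon$. The function $z\mapsto E\tilde g(z+\nu)$ is bounded by $R$ and is $R$-Lipschitz. Thus $\|\Pi\tilde g(y)\|_2\le R\|\sum_ld_l\|_2\le R\sqrt{L\rho}$, which proves the first claim.

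Now let $\rho\to0$. Take an independent random vector $\zeta$ with a fixed law whose characteristic function vanishes outside the unit ball, and put $y'=y+\sqrt\rho\,\zeta$. The same Lipschitz bound gives
\[
\|\Pi\tilde g(y')-\Pi\tilde g(y)\|_2\le R\,E\min(2,\sqrt\rho|\zeta|)\to0 .
\]
The characteristic function $\varphi_l$ of $y'-d_l$ vanishes for $|\omega|>\rho^{-1/2}$. For $|\omega|\le\rho^{-1/2}$, the inequality $\cos x\le1-x^2/3$ on $[-2,2]$ gives $|Ee^{\ii\omega\cdot f_m}|^2\le\exp(-\frac23\omega^T\cov(f_m)\omega)$ for each $m$. Also $\omega^T\cov(f_l)\omega\le1$ there. Consequently, for all $\omega$,
\[
|\varphi_l(\omega)|^2\le e^{2/3}\exp\big(-\tfrac23\omega^T\Gamma\omega\big).
\]
Let $F_l(z)=E\tilde g(y'-d_l+z)$. Since $\int\tilde g^2\,dz\le C\sqrt{\det\Gamma}$, Plancherel's identity and Cauchy-Schwarz show that, at every point,
\[
|z^T\nabla^2F_l\,z'|^2\le C\sqrt{\det\Gamma}\int(\omega\cdot z)^2(\omega\cdot z')^2|\varphi_l(\omega)|^2d\omega\le C|z|_\Gamma^2|z'|_\Gamma^2 .
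\]
The vector $b=E\nabla F_l(d_l)$ is the gradient of $z\mapsto E\tilde g(y'+z)$ at zero, so it does not depend on $l$. Taylor expansion at zero gives
\[
\sum_lE\big|F_l(d_l)-EF_l(d_l)-b\cdot d_l\big|\le C\sum_lE|d_l|_\Gamma^2\le Ck .
\]
Now $F_l(d_l)=E[\tilde g(y')\mid x_l,U_l]$. So, up to an additive constant, $\bar u_\theta$ is within $\epsilon+o(1)$ in $L^1(P_\theta)$ of $\sqrt L\,b\cdot\bar f$, where $\bar f(x)=L^{-1}\sum_lE[f_l\mid x_l=x]$.

The function $\bar f$ does not depend on $\theta$. Each row of the matrix in (\ref{eq:nondeg}) is therefore within $\epsilon\|\psi\|_\infty/c_0+o(1)$ of the row space of the $k\times n$ matrix $E_\mu[\bar f\psi^T]$. Taking $\epsilon$ small gives $n\le k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:ineq}]
Along any subsequence, the retained functions span at most $r$ dimensions. This follows from Lemma \ref{lem:low} if $r<2k$. If $r\ge2k$, it follows from Lemma \ref{lem:entropy}, since then $(L+L^2\rho)^k=o(L^{r+1})$. Choose a subsequence for which this span $V$ has the largest dimension.

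Fix $\theta$. Pass to a further subsequence along which $J_L(\theta)$ tends to its upper limit $J$, and $\bar u_\theta$ converges weakly to some $v$. Functions already retained remain so, and maximality gives $v\in V$. By (\ref{eq:bessel}), $E_\theta v^2\le J=E_\theta[vs_\theta]$. Thus $E_\theta(s_\theta-v)^2\le I(\eta)-J$, and so $J\le I_V(\theta)$.
\end{IEEEproof}

\section{Application to Distributed Estimation}

From now on $k\ge2$. A \emph{scheme} consists of encoders as in (\ref{eq:channel}) and an estimator $\hat\theta_L(y)$ for each $L$. Its asymptotic variance is
\begin{equation}
\AsV(\theta):=\lim_{M\to\infty}\limsup_{L\to\infty}E_\theta\min\{L(\hat\theta_L-\theta)^2,M\}.
\end{equation}
This is the usual asymptotic variance when $\sqrt L(\hat\theta_L-\theta)$ has a centered normal limit. It never exceeds the upper limit of $L$ times the mean squared error. We impose no regularity on the estimator. Because of superefficiency, results must then be stated for Lebesgue almost every (a.e.) $\theta$, as in the centralized theory \cite{Bahadur}.

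\subsection{The Estimator}

Call a space of dimension at least $k$ \emph{regular} if it has a bounded basis whose first $k$ entries have a mean $\bm_1(\theta)$ with two properties. The derivative $\dot\bm_1$ never vanishes on $\Theta$, and for a.e.\ $\theta$ the equation $\bm_1(t)=\bm_1(\theta)$ has only the solution $t=\theta$ in $\Theta$.

\begin{lem}\label{lem:regular}
Let $r\ge k$, $\dim V\le r$ and $\epsilon>0$. There is a regular space $V'$ of dimension $r$ with $I_{V'}\ge I_V-\epsilon$ on $\Theta$.
\end{lem}

\begin{IEEEproof}
Fix a basis $(v_i)$ of $V$. The minimizer in (\ref{eq:IV}) has squared $L^2(\mu)$ norm at most $I(\eta)/c_0$. Its coefficients, including the constant $c$, are therefore bounded uniformly in $\theta$.

Set every $v_i$ to zero outside $D=\{x:|x|\le R,\ \max_i|v_i(x)|\le R\}$. This raises the minimum by at most $E_\theta[(s_\theta-c)^21_{D^c}]$. That quantity tends to zero uniformly in $\theta$ as $R\to\infty$, by Dini's theorem applied to $E_\theta[(1+s_\theta^2)1_{D^c}]$. The density $p$ is bounded, since $p'$ is integrable. At a uniformly small cost we may thus approximate the truncated functions in $L^2(dx)$, and add further functions, to obtain $r$ independent smooth functions of compact support.

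Let $\bm_1$ be the mean of the first $k$ of them, and let $\chi(\theta)=E_\theta\arctan x$, so that $\dot\chi>0$. The map
\[
Q(\theta,t)=-\frac{\bm_1(t)-\bm_1(\theta)}{\chi(t)-\chi(\theta)}
\]
extends smoothly to $\Theta^2$. Smooth curves are null sets in $\R^k$ for $k\ge2$. By Fubini's theorem, almost every $a\in\R^k$ avoids the curve $\{Q(t,t):t\in\Theta\}$ and, for a.e.\ $\theta$, the curve $Q(\theta,\Theta)$. Adding $a\arctan x$ to the first $k$ functions, with such an $a$ small enough, gives $V'$.
\end{IEEEproof}

The scheme below uses lattice signals, whose sums can be decoded exactly \cite{NG}. Several integer streams share the signal space, as in real interference alignment \cite{MGMK}, and an analog layer is superimposed, as in hybrid coding \cite{LT}. Here the analog layer has amplitude of order $L^{-1/2}$, and a preliminary estimate of $\theta$ removes its mean before lattice decoding.

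\begin{lem}\label{lem:scheme}
Let $V$ be regular, of dimension $r=k$ or $r\ge2k$, and let $\epsilon>0$. There is a constant $K$ such that, if $\rho\ge K\tau_r$ for all large $L$, some scheme has $\AsV\le1/I_V+\epsilon$ a.e.
\end{lem}

\begin{IEEEproof}
First let $r=2k+j$ with $j\ge0$. Split the basis as $\bv=(\bv_1,\bv_2,\bv_3)\in\R^k\times\R^j\times\R^k$, and split its mean $\bm(\theta)$ and sample average $\bar\bv$ likewise. Fix a large integer $N$. The constants $C$ and $c$ in this proof do not depend on $N$, $L$ or $\theta$.

\emph{Encoding.} Let $\delta=\frac13(5N^2\sqrt L)^{-j/k}$. There is a matrix $A\in[0,1]^{k\times j}$ such that
\begin{equation}
|z_1+Az_2|_\infty\ge\delta\quad\text{for all nonzero }(z_1,z_2)\in\Z^k\times\Z^j\text{ with }|z_2|_\infty\le2N^2\sqrt L .
\label{eq:dioph}
\end{equation}
Indeed, this is clear for $z_2=0$. For uniformly random $A$ and $z_2\ne0$, the vector $Az_2$ is uniform modulo $\Z^k$. The total failure probability is thus at most $(5N^2\sqrt L)^j(2\delta)^k<1$.

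With independent private dithers $U',U''$, uniform on unit cubes, each sensor forms
\[
\lambda_2=\lfloor N\bv_2(x)+U''\rfloor,\qquad\lambda_1=\lfloor N\bv_1(x)-A\lambda_2+U'\rfloor,
\]
and transmits
\begin{equation}
f=\alpha(\lambda_1+A\lambda_2)+\frac N{\sqrt L}\bv_3(x),\qquad\alpha=N^2/\delta .
\label{eq:encoder}
\end{equation}
Then $|f|^2\le KL^{j/k}=K\tau_r$, where $K$ depends on $N$ and $\bv$. The rounding errors $e=(\lambda_1+A\lambda_2-N\bv_1,\ \lambda_2-N\bv_2)$ are iid across sensors, with zero mean and entries bounded by one. Hence
\[
W:=1+|\nu|+\sqrt L\,|\bar\bv-\bm(\theta)|+L^{-1/2}\Big|\sum_le_l\Big|
\]
satisfies $E_\theta W^4\le C$.

\emph{Preliminary estimate.} Put $\hat\bv_1=y/(\alpha NL)$, so that $\sqrt L|\hat\bv_1-\bar\bv_1|\le CW/N$. Let $\tilde\theta$ minimize $|\hat\bv_1-\bm_1(t)|$ over $t\in\Theta$. By regularity, $\tilde\theta$ is consistent at a.e.\ $\theta$. Fix such a $\theta$. Since $\dot\bm_1$ is continuous and nonzero on $\Theta$, we have $\sqrt L|\tilde\theta-\theta|\le CW$ with probability tending to one. We work on this event.

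\emph{Lattice decoding.} Look for integer vectors $(z_1,z_2)$ with
\[
|z_2-NL\bm_2(\tilde\theta)|_\infty\le N^2\sqrt L,\qquad
\big|y-N\sqrt L\,\bm_3(\tilde\theta)-\alpha(z_1+Az_2)\big|_\infty<N^2/2 .
\]
By (\ref{eq:dioph}) there is at most one solution. If there is one, set
\[
\hat\bv_2=\frac{z_2}{NL},\qquad\hat\bv_3=\frac{y-\alpha(z_1+Az_2)}{N\sqrt L}.
\]
Otherwise set $\hat\bv_2=\bm_2(\tilde\theta)$ and $\hat\bv_3=\bm_3(\tilde\theta)$. If $W\le cN$, the sums of $\lambda_1$ and $\lambda_2$ over the sensors form a solution, and $\sqrt L|\hat\bv-\bar\bv|\le CW/N$. If $W>cN$, the construction still ensures $\sqrt L|\hat\bv-\bar\bv|\le C(N+W)$. In both cases,
\begin{equation}
\sqrt L\,|\hat\bv-\bar\bv|\le CW^2/N .
\label{eq:recover}
\end{equation}

\emph{Final estimate.} The vector $\mathbf h=\Sigma^{-1}\dot\bm/I_V$ is continuous on $\Theta$, and $\mathbf h^T\dot\bm=1$. Define
\begin{equation}
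\hat\theta_L=\tilde\theta+\mathbf h(\tilde\theta)^T\big(\hat\bv-\bm(\tilde\theta)\big).
\end{equation}
A first-order expansion of $\bm$ gives
\[
\sqrt L(\hat\theta_L-\theta)=\sqrt L\,\mathbf h(\theta)^T(\bar\bv-\bm(\theta))+\sqrt L\,\mathbf h(\tilde\theta)^T(\hat\bv-\bar\bv)+o_P(1).
\]
The first term has variance $1/I_V(\theta)$. By (\ref{eq:recover}) and Minkowski's inequality, $\AsV^{1/2}\le I_V^{-1/2}+C/N$ a.e. Since $I_V$ is bounded away from zero, it suffices to take $N$ large.

For $r=k$, transmit $N\bv(x)/\sqrt L$ and set $\hat\bv=y/(N\sqrt L)$. Then (\ref{eq:recover}) is immediate, and the same preliminary and final estimates apply.
\end{IEEEproof}

\subsection{Asymptotic Efficiency}

The following form of the Cram\'er-Rao bound lets us apply Theorem \ref{thm:ineq} to arbitrary estimators.

\begin{lem}\label{lem:cr}
For any scheme and any subsequence, $\AsV\ge1/\limsup_LJ_L$ a.e. If $\AsV\le a$ a.e.\ for a constant $a$, then $\liminf_L\int_\Delta\sqrt{aJ_L}\,d\theta\ge|\Delta|$ for every interval $\Delta\subset\Theta$.
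\end{lem}

\begin{IEEEproof}
Let $\phi(z)=\sqrt M\tanh(z/\sqrt M)$, so that $\phi^2\le\min(z^2,M)$ and $\phi'=1-\phi^2/M$. Evaluate $\phi$ at $\sqrt L(\hat\theta_L-\theta)$, and put $R_L(\theta)=E_\theta\phi^2$. Since $p'$ is integrable, we may differentiate to obtain
\[
\frac d{d\theta}E_\theta\phi=\sqrt L\big(E_\theta[\phi\,g_\theta(y)]-E_\theta\phi'\big).
\]
Integration and Cauchy-Schwarz give
\[
|\Delta|\le\int_\Delta\Big(\frac{R_L}M+\sqrt{R_LJ_L}\Big)d\theta+2\sqrt{M/L}.
\]
Here $R_L\le M$, $J_L\le I(\eta)$, and $\limsup_LR_L\le\AsV$. The first claim follows from the reverse Fatou lemma and Lebesgue's differentiation theorem, on letting $M\to\infty$ through the integers. For the second, note that $(R_L-a)^+\to0$ boundedly a.e., and again let $M\to\infty$.
\end{IEEEproof}

\begin{thm}\label{thm:region}
Let $k\ge2$ and $r\ge1$.

(a) If $\rho/\tau_r\to\infty$, then for every $V$ with $\dim V\le r$ there is a scheme with $\AsV\le1/I_V$ a.e.

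(b) If $\rho/\tau_{r+1}\to0$, then for every scheme there is a $V$ with $\dim V\le r$ and $\AsV\ge1/I_V$ a.e.

For $\rho=L^\gamma$, both parts apply with $r=k$ if $-1<\gamma<0$, and with $r=\lfloor k(2+\gamma)\rfloor$ if $\gamma>0$ and $k\gamma\notin\Z$.
\end{thm}

\begin{IEEEproof}
Part (b) follows from Theorem \ref{thm:ineq} and Lemma \ref{lem:cr}.

For (a), we may increase $r$ without changing $\tau_r$ so that $r=k$ or $r\ge2k$. Lemmas \ref{lem:regular} and \ref{lem:scheme} give schemes indexed by $n$, each meeting the power constraint for large $L$, with $\AsV\le a_n$ a.e. The functions $a_n$ are continuous and satisfy $\limsup_na_n\le1/I_V$.

Choose increasing integers $L_n$ such that scheme $n$ meets the power constraint for $L\ge L_n$ and satisfies
\[
\sup_{L\ge L_n}E_\theta\min\{L(\hat\theta_L-\theta)^2,n\}\le a_n(\theta)+1/n
\]
outside a set of measure $2^{-n}$. Use scheme $n$ for $L_n\le L<L_{n+1}$. By the Borel-Cantelli lemma, the combined scheme has $\AsV\le\limsup_na_n$ a.e.
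\end{IEEEproof}

Call a scheme \emph{efficient} if $\AsV\le1/I(\eta)$ a.e. Let
\[
d:=\dim\operatorname{span}\{s_\theta:\theta\in\Theta\}\in\{1,2,\dots,\infty\}.
\]
Integrating the score in $\theta$ shows that $d$ is finite exactly when $\{P_\theta\}$ is a possibly curved exponential family, and $d$ is then its order. If $r\le d$, every dense subset of $\Theta$ contains $r$ points with linearly independent scores. This is because $\theta\mapsto s_\theta$ is continuous in $L^1_{\rm loc}$, where finite-dimensional subspaces are closed.

\begin{thm}\label{thm:eff}
Let $k\ge2$, and let $\rho$ be any positive sequence. An efficient scheme exists if and only if
\begin{equation}
\begin{cases}
L\rho\to\infty,&\text{when }d\le k,\\
\rho\to\infty,&\text{when }k<d\le2k,\\
\rho/L^{d/k-2}\to\infty,&\text{when }2k<d<\infty,\\
\log\rho/\log L\to\infty,&\text{when }d=\infty .
\end{cases}
\label{eq:law}
\end{equation}
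\end{thm}

\begin{IEEEproof}
Condition (\ref{eq:law}) says that $\rho/\tau_r\to\infty$ for every finite $r\le d$. Suppose that it holds. If $d<\infty$, apply Theorem \ref{thm:region}(a) to the span of the scores. If $d=\infty$, enumerate the bounded intervals with rational endpoints, and let $V_n$ be spanned by the first $n$ indicators. Then $I_{V_n}\to I(\eta)$ pointwise. Apply Theorem \ref{thm:region}(a) to each $V_n$, and combine the schemes as in its proof.

Conversely, suppose that a scheme is efficient, but that $\rho=O(\tau_r)$ along a subsequence for some finite $r\le d$. Since $J_L\le I(\eta)$, Lemma \ref{lem:cr} shows that $J_L\to I(\eta)$ in measure. Along a further subsequence this holds a.e., and hence at points $\theta_1,\dots,\theta_r$ with independent scores.

At each of these points, $T_\theta-g_\theta(\sum_lf_l+\nu)\to0$ in probability. Fix $\sigma>1$. The law of $\sigma\nu$ is absolutely continuous with respect to that of $\nu$, and neither depends on $L$. Since the channel noise is independent of everything else, it follows that
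\[
T_\theta-g_\theta\Big(\sum_lf_l+\sigma\nu\Big)\to0\quad\text{in probability}.
\]
Clip both terms at a large level and use the uniform integrability of $T_\theta^2$. This shows that the minimum mean squared error of estimating $T_\theta$ from $\sum_lf_l+\sigma\nu$ tends to zero. In other words, the encoders $f_l/\sigma$ also have $J_L(\theta_i)\to I(\eta)$ for each $i$.

The same then holds for some sequence $\sigma_L\to\infty$ that grows slowly enough. The encoders $f_l/\sigma_L$ have power $o(\tau_r)$. Theorem \ref{thm:ineq} now gives a space $V$ with $\dim V\le r-1$ and $I_V(\theta_i)=I(\eta)$ for all $i$. By (\ref{eq:IV}), $V$ contains $r$ independent scores, which is a contradiction.
\end{IEEEproof}

Suppose that each sensor must send $n\ge2$ complex symbols of constant modulus. These are a special case of (\ref{eq:channel}) with $k=2n$, and their real parts can carry any encoder with $k=n$ at a constant factor in power. So for such transmissions too, efficiency is possible with polynomially growing power if and only if $d<\infty$.

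\subsection{Quantifying Relative Efficiency}

Define the relative efficiency of a scheme, and the best relative efficiency of $r$ sample averages, by
\[
\mathcal E:=\operatorname*{ess\,inf}_{\theta\in\Theta}\frac1{I(\eta)\AsV(\theta)},\qquad
\mathcal E_r:=\sup_{\dim V\le r}\ \operatorname*{ess\,inf}_{\theta\in\Theta}\frac{I_V(\theta)}{I(\eta)} .
\]
When both parts of Theorem \ref{thm:region} apply, the supremum of $\mathcal E$ over all schemes is $\mathcal E_r$. Constant power lies exactly at the jump from $r=k$ to $r=2k$.

\begin{thm}\label{thm:fixed}
Let $k\ge2$, and let $\mathcal E^*(\rho)$ be the supremum of $\mathcal E$ over all schemes when $\rho>0$ does not depend on $L$. Then
\[
\mathcal E_k\le\mathcal E^*(\rho)\le\mathcal E_{2k},\qquad
\lim_{\rho\to0}\mathcal E^*(\rho)=\mathcal E_k,\qquad
\lim_{\rho\to\infty}\mathcal E^*(\rho)=\mathcal E_{2k}.
\]
\end{thm}

\begin{IEEEproof}
The bounds follow from Theorem \ref{thm:region}. The limit at infinity follows from Lemmas \ref{lem:regular} and \ref{lem:scheme}, since $\tau_{2k}=1$.

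For the limit at zero, suppose that for every $n$ some scheme of power $1/n$ has $\mathcal E\ge e>0$. Enumerate the intervals $\Delta\subset\Theta$ with rational endpoints. By Lemma \ref{lem:cr}, there are increasing $L_n$ such that scheme $n$ satisfies
\[
\int_\Delta\sqrt{J_{L_n}}\,d\theta\ge|\Delta|\sqrt{eI(\eta)}-1/n
\]
on the first $n$ intervals. Apply Theorem \ref{thm:ineq}, with $r=k$, to the encoders of scheme $n$ at $L=L_n$. The reverse Fatou lemma and Lebesgue's differentiation theorem give $I_V\ge\limsup J_{L_n}\ge eI(\eta)$ a.e. Hence $\mathcal E_k\ge e$.
\end{IEEEproof}

The two limits can differ. Clearly $\mathcal E_r=1$ if $d\le r$. If $d>r$, then $\mathcal E_r<1$. Otherwise $r+1$ independent scores would be limits in $L^2(\mu)$ of linearly dependent functions, which is impossible. Thus $\mathcal E_k<\mathcal E_{2k}=1$ whenever $k<d\le2k$.

For Laplace noise, $p(x)=\frac12e^{-|x|}$, we have $I(\eta)=1$, $s_\theta(x)=\operatorname{sign}(x-\theta)$, and
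\begin{equation}
\frac{2\theta_Re^{-\theta_R}}{\pi^2(r+1)}\le1-\mathcal E_r\le\frac{\theta_R}r .
\label{eq:laplace}
\end{equation}
For the upper bound, take the scores at the midpoints of $r$ equal subintervals and use $E_\theta(s_\theta-s_t)^2\le2|\theta-t|$. For the lower bound, note that $p(x-\theta)\ge\frac12e^{-\theta_R}$ on $\Theta^2$. A cosine expansion shows that the kernel $\operatorname{sign}(x-\theta)$ on $\Theta^2$, centered in $x$, has singular values $2\theta_R/(\pi n)$, $n\ge1$. Any approximation of rank $r$ therefore has squared error at least $4\theta_R^2/(\pi^2(r+1))$. Averaging over $\theta$ gives (\ref{eq:laplace}). So for fixed $\theta_R$, the optimal loss at power $L^\gamma$, with $\gamma>0$ and $k\gamma\notin\Z$, is of order $1/(k(2+\gamma))$.

Finally, we return to one constant modulus symbol per sensor. More frequencies of the empirical characteristic function improve efficiency \cite{FM}, but in \cite{TBS} each frequency takes a separate transmission. At high signal-to-noise ratio, one transmission can carry two.

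\begin{thm}\label{thm:cm}
Let $\varphi$ be the characteristic function of $\eta$. Suppose that $0<\omega\theta_R<2\pi$ and $\varphi(\omega)\ne0$, and let $V$ be spanned by $\cos\omega x$, $\sin\omega x$, $\cos2\omega x$ and $\sin2\omega x$. For every $\epsilon>0$ and every sufficiently large constant $\rho$, there is a scheme in which each sensor sends one complex symbol of modulus exactly $\sqrt\rho$, and $\AsV\le1/I_V+\epsilon$ on $\Theta$.
\end{thm}

\begin{IEEEproof}
Identify $\R^2$ with $\mathbb C$. Rational points are dense on the unit circle. Hence $e^{\ii\omega x}$ can be approximated uniformly by a function $\bv_1$ with $|\bv_1|=1$ and $Q\bv_1\in\Z^2$ for some positive integer $Q$. Put $\bv_3=\ii\bv_1\cos\omega x$, which is uniformly close to $\frac\ii2(1+e^{2\ii\omega x})$.

The mean of $\bv_1$ is $C^1$-close to the embedded arc $\varphi(\omega)e^{\ii\omega\theta}$. For a fine enough approximation it is therefore injective with nonzero derivative. The components of $(\bv_1,\bv_3)$ then span a regular space whose information is uniformly close to $I_V$. With $\sqrt\rho\ge N^2Q$, transmit
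\[
f=\sqrt\rho\,\bv_1(x)\exp\Big(\frac{\ii N\cos\omega x}{\sqrt{\rho L}}\Big).
\]
This differs from $\sqrt\rho\,\bv_1+N\bv_3/\sqrt L$ by at most $N^2/(2\sqrt\rho L)\le1/L$. Apart from that remainder, it has the form (\ref{eq:encoder}) with $j=0$, $\lambda_1=Q\bv_1$, $\alpha=\sqrt\rho/Q\ge N^2$, and no rounding error. The remainders sum to at most one, so they can be absorbed into $\nu$ in the definition of $W$. The proof of Lemma \ref{lem:scheme} now applies at every $\theta$, with $\hat\bv_1=y/(\sqrt\rho L)$.
\end{IEEEproof}

\section{Numerical Results}

Table \ref{tab:power} evaluates Theorem \ref{thm:eff} for one complex channel use. For $p\propto e^{-x^{2n}}$, the scores span the polynomials of degree at most $2n-1$, so $d=2n-1$. Laplace scores at distinct parameter values have distinct jumps, and Cauchy scores have distinct poles, so $d=\infty$ in both cases.

\begin{table}[ht]
\centering
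\begin{tabular}{|c||c|c|c|c|c|}
\hline Noise & Gaussian & $p\propto e^{-x^4}$ & $p\propto e^{-x^6}$ & $p\propto e^{-x^8}$ & Laplace, Cauchy\\
\hline $d$ & $1$ & $3$ & $5$ & $7$ & $\infty$\\
\hline Condition & $L\rho\to\infty$ & $\rho\to\infty$ & $\rho/L^{1/2}\to\infty$ & $\rho/L^{3/2}\to\infty$ & $\log\rho/\log L\to\infty$\\
\hline
\end{tabular}
\caption{Necessary and sufficient peak power for efficiency when $k=2$.}
\label{tab:power}
\end{table}

For symmetric noise, the information in Theorem \ref{thm:cm} is $I_V=b^TS^{-1}b$, where for $m,n\in\{1,2\}$,
\[
b_n=n\omega\varphi(n\omega),\qquad S_{mn}=\tfrac12\big[\varphi((m-n)\omega)-\varphi((m+n)\omega)\big].
\]
Take $\theta_R\le7$. For standard Cauchy noise, $I_V/I(\eta)=4\omega^2(1+e^{-2\omega})/(e^{2\omega}-1)$, which is about $0.81$ at $\omega=0.6$. The best value for linear phase modulation is about $0.65$ \cite{TBS}. For the Laplace density above, $\omega=1/\sqrt2$ gives $319/438\approx0.73$, compared with $2/3$. These values are approached as $\rho$ grows, with no added bandwidth. They are not claimed to be optimal among constant modulus schemes.

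\section{Conclusions}

A peak-limited Gaussian multiple-access channel with $k\ge2$ real uses was shown to be equivalent, for location estimation at almost every parameter value, to a definite number of sample averages whenever the power lies between consecutive thresholds. This number is $k$ when the per-sensor power vanishes and the total power grows. It jumps to $2k$ across constant power, and then increases by one for each factor $L^{1/k}$ of power. The power needed to match the centralized Cram\'er-Rao bound was found for every noise density in the model, and depends on that density only through the dimension spanned by its scores.

At the thresholds themselves, including a given finite constant $\rho$, the results decide whether an efficient scheme exists and bound the optimal relative efficiency from both sides. Its exact value there is not determined in general.

\end{document}
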